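# Maximizing Information Gain Estimates α-Rank at the Optimal Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents are evaluated through noisy and costly matches, the α-rank of the underlying game must be inferred from a limited number of payoff queries. Rashid, Zhang and Ciosek (2021) proposed αIG, which greedily queries the payoff that is most informative about the α-rank. They bounded the regret of two non-adaptive relatives of αIG, at the rate $Te^{-cT^{1/3}}$ for the first, and gave no guarantee for αIG itself. We prove that in single-population games the regret of αIG is at most $\exp(-\Gamma T+O(\sqrt T))$, where $\Gamma$ solves an explicit equation in the payoff gaps. This holds for every nondegenerate Gaussian process prior and for sub-Gaussian noise. The exponent is exact: for Gaussian noise and the usual perturbed α-rank, no policy does better on any such game, even if it knows the payoffs. With three or more strategies, every non-adaptive design does strictly worse. In multi-population games, αIG attains at least one tenth of the optimal exponent.

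## 1 Introduction

Trained agents are often compared by letting them play one another and applying a solution concept to the estimated payoffs. A common choice is α-rank (Omidshafiei et al. 2019), which can express cyclic relations between agents. Since each match is costly, the choice of matches matters.

Rashid, Zhang and Ciosek (2021) place a Gaussian belief on the payoffs and measure regret by the expected posterior mass of incorrect α-ranks. Their Proposition 1 gives regret $Te^{-c(\Delta^2T)^{1/3}}$ for a policy that maximizes information about the payoffs, where $\Delta$ is the smallest payoff gap. Their Proposition 2 deduces vanishing regret for a policy that plans all $T$ queries in advance. Neither policy reacts to the observations. As the authors point out, the analysis does not cover their greedy algorithm αIG.

*Our goal is to determine how fast this regret can decay, and whether αIG attains that speed.*

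There are two obstacles. The information gain has no closed form, because the prior is correlated and the payoffs that share an α-rank need not form a convex set. Moreover, the regret is an expectation dominated by exponentially rare runs, so the behavior of αIG on typical runs does not determine it. We address both by proving constraints on the greedy choice that hold in every belief state.

**Contributions:** We first strengthen both earlier propositions to exponential bounds. Our main result is a regret bound for αIG in single-population games, together with a lower bound for all policies that matches it up to $O(\sqrt T)$ in the exponent. Finally, we show that in multi-population games the exponent of αIG is optimal up to a factor of 10, whatever the numbers of players and strategies.

## 2 Background

**Games and α-Rank.** We work in the infinite-α regime and list the payoffs as a vector $x\in\mathbb R^N$. The α-rank is the stationary distribution of a Markov chain on a connected simple graph of constant degree $1/\eta$. Every payoff entry belongs to one state. Every edge $\{\sigma,\tau\}$ carries a *comparison* $e=\{a,b\}$ between an entry $a$ of $\sigma$ and an entry $b$ of $\tau$. The transition probability along the edge is

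$$Q_{\tau\sigma}=\begin{cases}\eta(1-\epsilon)&\text{if }x_a>x_b,\\ \eta\epsilon&\text{if }x_a<x_b,\\ \eta/2&\text{if }x_a=x_b,\end{cases}$$

and the remaining mass is placed on self-loops. We write $f(x)$ for the stationary distribution and $m$ for the number of comparisons.

**Single Population.** The states are the strategies, of which there are at least two, and the graph is complete. The entry $(\sigma,\tau)$ belongs to $\sigma$ and is compared with $(\tau,\sigma)$. Thus comparisons are disjoint, and diagonal entries are never compared. Rashid et al. fix a small $\epsilon>0$. We allow any $\epsilon\in[0,1/2)$. The stationary distribution is unique even for $\epsilon=0$, since any two states are joined by a transition in at least one direction.

**Multiple Populations.** Each player has at least two strategies. The states are the pure profiles, and two profiles are adjacent if they differ in the strategy of one player. The edge compares that player's payoffs at the two profiles. The entries therefore split into groups, and two entries are compared exactly when they lie in the same group. Here we fix $\epsilon\in(0,1/2)$.

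## 3 Related Work

Rowland et al. (2019) show that order $\Delta^{-2}\log(N/\delta)$ samples per entry recover the α-rank with probability $1-\delta$. They also introduce the adaptive method ResponseGraphUCB. Du et al. (2021) reduce the number of entries needed when the payoff matrix has low rank. These works do not analyze information gain or identify an optimal exponent.

For best-arm identification, Russo (2016) characterizes the best almost-sure rate of posterior convergence. Good behavior on typical runs need not give small expected error at a fixed instance. Rules that converge to a target allocation can have error exponent zero (Li and Wan 2026), and even Bayes-optimal rules can perform poorly (Komiyama 2022). For the error probability of a point estimate, no single algorithm need be optimal on all instances (Degenne 2023; Goldberger 2026). For the posterior regret studied here, such an algorithm does exist.

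### Thresholding Bandits

The closest bandit problem asks for the signs of several means, which in our single-population setting are the $m$ payoff differences. Locatelli, Gutzeit and Carpentier (2016) introduced the index rule APT for this problem. Ouhamma et al. (2021, Corollary 1) sharpened its analysis. With two queries counted as one pull, their bound gives the exponent $\Gamma_0/4$ for a point estimate, where $\Gamma_0$ is defined in (2) below. Our exponent $\Gamma$ applies to both the point estimate and the posterior. It is always at least twice theirs, and approaches four times theirs when no single gap dominates. From Locatelli et al. we borrow the device of examining the last query to each arm.

## 4 Method

The model and the three policies below are those of Rashid et al., with a weaker assumption on the noise.

**Payoffs: Ground Truth and Belief.** A query to entry $a$ returns $M_\star(a)+\xi$. The noise variables are independent, identically distributed for each entry, and satisfy $\mathbb Ee^{s\xi}\le e^{s^2\sigma_A^2/2}$ for all real $s$. This includes centered noise in $[-\sigma_A,\sigma_A]$. By *Gaussian noise* we mean $\xi\sim\mathcal N(0,\sigma_A^2)$.

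The belief starts from $M\sim\mathcal N(\mu_0,K)$, with $K$ positive definite, and is always updated as if the noise were Gaussian. We write $H_t$ for the first $t$ queries and their outcomes, and $\mu_t$ for the posterior mean. Put $r=f(M)$ and $r_{\rm GT}=f(M_\star)$.

**Picking Payoffs to Query.** The policy αIG selects

$$a_{t+1}\in\arg\max_a\ \mathbb I\big(r\,;\,\tilde M(a)\mid H_t=h_t\big),\tag{1}$$

where $\tilde M(a)$ is a new observation of $a$ under the belief. Ties are broken arbitrarily. We analyze the exact criterion (1), rather than a Monte Carlo approximation to it.

The policy $\pi_{\rm IGM}$ maximizes information about $M$. That is, it queries an entry of largest posterior variance, with ties broken in a fixed order. The policy $\pi_{\rm IGR}$ fixes in advance the $T$ queries whose outcomes have the largest mutual information with $r$ under the prior.

## 5 Theoretical Results

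**Notions of Regret.** We use the three regrets of Rashid et al.:

$$J^B_T=1-\mathbb E\max_\rho P(r=\rho\mid H_T),\qquad J^F_T=1-\mathbb E\,P(r=r_{\rm GT}\mid H_T),\qquad J^M_T=\Pr\big(f(\mu_T)\ne r_{\rm GT}\big).$$

Here $\mathbb E$ and $\Pr$ refer to histories generated by $M_\star$. Clearly $J^B_T\le J^F_T$. Let $J_T$ be the largest of the three.

**Gaps.** For a comparison $e=\{a,b\}$ let $\Delta_e=|M_\star(a)-M_\star(b)|$. We assume $\Delta=\min_e\Delta_e>0$. Entries that are not compared may be equal. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the game, the prior, $\sigma_A$ and $\epsilon$, but not on $T$, the history or the policy. All propositions hold for every $T\ge1$.

**Regret Bounds.** We start with the two non-adaptive policies. Put $L=\sigma_A^2\|K^{-1}\|$ and $B^2=(M_\star-\mu_0)^\top K^{-1}(M_\star-\mu_0)$.

**Proposition 1 (Regret Bounds for Non-Adaptive Information Gain).** *With one or several populations, $\pi_{\rm IGM}$ satisfies*

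$$J_T\le m\exp\left(-\frac14\left(\Delta\sqrt{\frac{(T/N-L-1)_+}{2\sigma_A^2}}-B\right)_+^2\right),$$

*and $\pi_{\rm IGR}$ satisfies $J_T\le Ce^{-cT}$.*

The first bound is an elementary posterior counterpart of the uniform sampling bound of Rowland et al. Its exponent $\Delta^2/(8\sigma_A^2N)$ treats every entry as if it had the smallest gap.

To state the main result, consider a single population and let $g_e=\Delta_e^2/(8\sigma_A^2)$. Define $\Gamma\in(0,\min_eg_e)$ and $\Gamma_0$ by

$$\sum_e\frac{\Gamma}{g_e-\Gamma}=1,\qquad \Gamma_0=\Big(\sum_e\frac1{g_e}\Big)^{-1}.\tag{2}$$

The first sum increases from $0$ to $\infty$ on this interval, so $\Gamma$ is well defined.

**Proposition 2 (Regret Bound for Greedy Information Gain).** *In a single-population game, αIG satisfies*

$$J_T\le\exp\big(-\Gamma T+C\sqrt T\big).$$

**Proposition 3 (Matching Lower Bound).** *Consider a single-population game in which $r_{\rm GT}$ has full support, as it always does when $\epsilon>0$. The following hold for every policy, including randomized policies that know $M_\star$ and $T$.*

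1. *With Gaussian noise, $J_T^B\ge\exp(-\Gamma T-C\sqrt T)$.*
2. *With Gaussian noise and queries fixed in advance, $J^B_T\ge\exp(-\Gamma_0T/2-C\sqrt T)$.*
3. *With any noise allowed in Section 4, $J^B_T\ge\exp(-\Gamma_0T-C\sqrt T)$.*

In the setting of part 1, both $\log J^B_T$ and $\log J^F_T$ therefore equal $-\Gamma T+O(\sqrt T)$ under αIG, and this is optimal on every game.

To compare the exponents, write the equation for $\Gamma$ as $\sum_e g_e^{-1}/(\Gamma^{-1}-g_e^{-1})=1$. This gives

$$\frac{\Gamma_0}{1+\Gamma_0/\min_eg_e}\le\Gamma<\Gamma_0 .$$

Hence $\Gamma\ge\Gamma_0/2$, with strict inequality when $m\ge2$. By part 2, αIG is then exponentially better than every fixed design, including $\pi_{\rm IGM}$ and $\pi_{\rm IGR}$. For example, if all $g_e$ equal $g$, then $\Gamma=g/(m+1)$, whereas fixed designs achieve at most $g/(2m)$. By part 3, αIG loses at most a factor $1+\Gamma_0/\min_e g_e\le2$ in the exponent under bounded noise.

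For several populations, let $\Delta_a=\min_{e\ni a}\Delta_e$ and $\Gamma_1=\big(2\sigma_A^2\sum_a\Delta_a^{-2}\big)^{-1}$.

**Proposition 4 (Multiple Populations).** *In a multi-population game, αIG satisfies $J_T\le Ce^{-\Gamma_1T/10}$. Every policy satisfies $J^B_T\ge\exp(-\Gamma_1T-C\sqrt T)$.*

The proofs are in Appendix A.

## 6 Conclusions

Greedy information gain has exponentially small regret without forced exploration and without knowledge of the gaps or the horizon. For the perturbed single-population α-rank with Gaussian noise, its exponent for $J^B$ and $J^F$ is the best possible. We do not claim optimality for $J^M$, or for $\epsilon=0$ when some strategies have zero mass. The constants $C$ are not optimized and can be large. The exact exponent for multiple populations remains open.

## References

- Bobkov, S. G. 1997. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25.
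- Chien, S.; Dwork, C.; Kumar, R.; Simon, D. R.; and Sivakumar, D. 2004. Link evolution: analysis and algorithms. *Internet Mathematics* 1.
- Degenne, R. 2023. On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Du, Y.; Yan, X.; Chen, X.; Wang, J.; and Zhang, H. 2021. Estimating α-rank from a few entries with low rank matrix completion. *ICML*.
- Erkip, E.; and Cover, T. M. 1998. The efficiency of investment information. *IEEE Transactions on Information Theory* 44.
- Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Keller, N.; Mossel, E.; and Sen, A. 2012. Geometric influences. *Annals of Probability* 40.
- Komiyama, J. 2022. Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.
- Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
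- Li, Z.; and Wan, Y. 2026. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
- Locatelli, A.; Gutzeit, M.; and Carpentier, A. 2016. An optimal algorithm for the thresholding bandit problem. *ICML*.
- Omidshafiei, S.; et al. 2019. α-Rank: multi-agent evaluation by evolution. *Scientific Reports* 9.
- Ouhamma, R.; Degenne, R.; Gaillard, P.; and Perchet, V. 2021. Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*.
- Rashid, T.; Zhang, C.; and Ciosek, K. 2021. Estimating α-rank by maximizing information gain. *AAAI*. arXiv:2101.09178.
- Rowland, M.; et al. 2019. Multiagent evaluation under incomplete information. *NeurIPS*.
- Russo, D. 2016. Simple Bayesian algorithms for best arm identification. arXiv:1602.08448.

## A Proofs

We prove the propositions first. The lemmas they invoke are stated and proved afterwards, and do not depend on the propositions.

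**Notation.** Rescale so that $\sigma_A=1$, and write $\theta=M_\star$. We use the convention $0/0=0$. Let $n_a(t)$ count the queries to $a$ up to time $t$. Draw the noise of each entry in advance, let $S_{a,k}$ be the sum of its first $k$ terms, and put $S_a(t)=S_{a,n_a(t)}$. The posterior is $\mathcal N(\mu_t,\Sigma_t)$, where

$$\Lambda_t:=\Sigma_t^{-1}=K^{-1}+\operatorname{diag}n(t),\qquad \Lambda_t(\mu_t-\theta)=S(t)+K^{-1}(\mu_0-\theta).\tag{3}$$

Write $|x|$ for the Euclidean norm and $\|x\|_t^2=x^\top\Lambda_tx$. Since $\Lambda_t$ dominates both $K^{-1}$ and $\operatorname{diag}n(t)$,

$$\|\mu_t-\theta\|_t\le B+\Big(\sum_aS_a(t)^2/n_a(t)\Big)^{1/2}.\tag{4}$$

We omit $t$ when it is fixed. For $e=\{a,b\}$ with $\theta_a>\theta_b$, let $d_e(x)=x_a-x_b$. Define the posterior quantities

$$v_e=\operatorname{Var}d_e(M),\qquad z_e=\frac{|d_e(\mu)|}{\sqrt{v_e}},\qquad p_e=\Phi(-z_e),\qquad u=1-\max_\rho P(r=\rho).$$

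Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. From (3),

$$\frac1{n_a+L}\le\Sigma_{aa}\le\min\Big\{\frac1{n_a},\frac C{1+n_a}\Big\},\qquad v_e\le\min\Big\{\frac1{n_a}+\frac1{n_b},\frac{C}{1+\min(n_a,n_b)}\Big\}.\tag{5}$$

**Chambers.** A *chamber* is the closure of a component of $\{x:d_e(x)\ne0\text{ for all }e\}$. There are at most $2^m$ chambers, and each is a convex cone. On the interior of a chamber $O$, the α-rank has a constant value $f(O)$. Let $O_\star$ be the chamber of $\theta$, and put $\operatorname{dist}_t(O)=\min_{x\in O}\|x-\mu_t\|_t$.

**Two Random Quantities.** Let $D$ be the smallest value of $\operatorname{dist}_T(O)$ over chambers with $f(O)\ne r_{\rm GT}$, and let $O'$ attain it. Such chambers exist by Lemma 1.

For $0\le t\le T$, let $\bar y_a$ be the mean of the observations of $a$ made after time $t$. Bayes' rule gives a number $R_t\ge0$ such that, for all $x$,

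$$\|x-\mu_t\|_t^2+\sum_a\big(n_a(T)-n_a(t)\big)(x_a-\bar y_a)^2=\|x-\mu_T\|_T^2+R_t.\tag{6}$$

Let $W_t$ be the value of (6) at $x=\theta$, and let $W=\max_{t\le T}W_t$. Thus $W$ measures how atypical the noise is, and $D$ measures how well wrong α-ranks have been excluded. From (6), for every chamber $O$,

$$\operatorname{dist}_t(O)^2\le\operatorname{dist}_T(O)^2+R_t,\qquad \|\theta-\mu_T\|_T^2+R_t\le W,\qquad\|\theta-\mu_t\|_t^2\le W.\tag{7}$$

### Proof of Proposition 1

Suppose the counts are deterministic, and let $M$ be drawn from the final posterior. By (3),

$$d_e(M)=\Delta_e+d_e\big(\Sigma K^{-1}(\mu_0-\theta)\big)+d_e(\Sigma S)+\sqrt{v_e}\,G,$$

where $G$ is an independent standard normal. The second term is at most $B\sqrt{v_e}$ in absolute value. The third is sub-Gaussian with variance proxy $v_e$, because $\Sigma\operatorname{diag}(n)\Sigma\preceq\Sigma$. Omitting the last term gives $d_e(\mu_T)$. A Chernoff bound and a union bound yield

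$$J_T\le\sum_e\exp\Big(-\tfrac14\big(\Delta_e/\sqrt{v_e}-B\big)_+^2\Big).\tag{8}$$

By (5), $\pi_{\rm IGM}$ queries $a$ only when $n_a\le n_b+L$ for all $b$. So all final counts are at least $T/N-L-1$, and (8) gives the first claim.

For $\pi_{\rm IGR}$, it suffices by (8) to show that $n_a\ge cT-1$ for every compared entry $a$. This policy minimizes $\mathbb H(r\mid H_T)$ among fixed designs under the Bayesian model. We work under that model for the rest of the proof.

Under round-robin sampling and for large $T$, we have $v_e(T)\le C/T$. The variable $d_e(\mu_T)$ is Gaussian with variance $v_e(0)-v_e(T)\ge c$, so it has bounded density. The posterior entropy of the sign of $d_e(M)$ is at most $2\sqrt{p_e}\le2e^{-z_e^2/4}$. Summing and taking expectations gives $\mathbb H(r\mid H_T)\le C/\sqrt T$. The same bound therefore holds for $\pi_{\rm IGR}$.

Now fix any design and any $a\in e$. By Lemma 1, there is a ball centered on $\{d_e=0\}$ whose two open halves have different, constant α-ranks. Let $h=c/\sqrt{1+n_a}$ with $c\le1$ small. The points $x$ for which $x$ and $x+h\mathbf e_a$ lie in opposite halves have volume at least $c'h$. The prior density is bounded below on the ball. By Pinsker's inequality, the laws of the data at these two points are within total variation distance $h\sqrt{n_a}/2\le1/2$. Hence every estimator of $r$ errs with probability at least $c''h$.

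Entropy is at least one minus the largest probability, so $\mathbb H(r\mid H_T)\ge c/\sqrt{1+n_a}$. Comparing the two entropy bounds finishes the proof. ∎

### Proof of Proposition 2

By Lemma 3, it suffices to show that on every run

$$W+D^2\ge2\Gamma T-C\sqrt T.\tag{9}$$

We may assume $W\le2\Gamma T$. Then (7) gives $\|\mu_t\|_t\le C\sqrt T$ and $|\mu_t|\le C\sqrt T$ for all $t$. Every chamber contains $0$, so all distances $\operatorname{dist}_t(O)$ are at most $C\sqrt T$.

*Step 1: earlier confidence is bounded by $W+D^2$.* Apply Lemma 2 to $O_\star$ and $O'$ at time $t$, and use (7):

$$2\log(1/u_t)\le\operatorname{dist}_T(O_\star)^2+D^2+R_t+C\sqrt T.$$

Put $\Xi=\|\theta-\mu_T\|_T^2-\operatorname{dist}_T(O_\star)^2$. By (7) again,

$$W+D^2\ge\Xi+2\log(1/u_t)-C\sqrt T\qquad\text{for all }t\le T.\tag{10}$$

*Step 2: the last query to each comparison.* If an entry of $e$ has been queried, let $t_e$ be the time just before the last such query, and let $k_e=\min_{a\in e}n_a(t_e)$. Call $e$ *heavy* if $k_e\ge C_0\sqrt T$, with $C_0$ from Lemma 6. By that lemma, the two counts in a comparison never differ by more than $C_0\sqrt T+1$, and diagonal counts never exceed $C_0\sqrt T+1$. Therefore

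$$2\sum_{e\text{ heavy}}k_e\ge T-C\sqrt T.\tag{11}$$

Let $e$ be heavy and $a\in e$. Equation (3) reads

$$n_a(t)\big(\mu_t(a)-\theta_a\big)=S_a(t)+\big[K^{-1}(\mu_0-\mu_t)\big]_a.$$

At most one query to $a$ follows time $t_e$, and by (6) its noise is at most $\sqrt W$ in absolute value. Subtracting the equations at times $T$ and $t_e$ gives $|\mu_T(a)-\mu_{t_e}(a)|\le C\sqrt T/k_e$.

Set $y_e=\min\{\Delta_e,|d_e(\mu_T)|\}$. Lemma 6 and the bound $v_e(t_e)\le2/k_e$ give

$$2\log(1/u_{t_e})\ge\tfrac12k_e\big(y_e-C\sqrt T/k_e\big)_+^2-C\log(2T)\ge\tfrac12k_ey_e^2-C\sqrt T.\tag{12}$$

*Step 3: gaps that appear small make $\Xi$ large.* For heavy $e=\{a,b\}$ with $\theta_a>\theta_b$, put

$$\gamma_e=\Delta_e-y_e,\qquad h_a=\frac{k_e\gamma_e}{2n_a(T)},\qquad h_b=-\frac{k_e\gamma_e}{2n_b(T)}.$$

Set the other coordinates of $h$ to zero. Then $|h|\le C$ and $0\le d_e(h)\le\gamma_e\le\Delta_e$, so $\theta-h\in O_\star$. Also $\gamma_e\,d_e(\theta-\mu_T)\ge\gamma_e^2$. The terms involving $K^{-1}$ in the next display are $O(\sqrt T)$, so

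$$\begin{aligned}\Xi&\ge2h^\top\Lambda_T(\theta-\mu_T)-h^\top\Lambda_Th\\&\ge\sum_{e\text{ heavy}}k_e\gamma_e\big(d_e(\theta-\mu_T)-\tfrac12d_e(h)\big)-C\sqrt T\ \ge\ \tfrac12\sum_{e\text{ heavy}}k_e\gamma_e^2-C\sqrt T.\end{aligned}\tag{13}$$

*Step 4: averaging.* Let $q_e=\Gamma/(g_e-\Gamma)$. These weights sum to one, and $q_e/(1+q_e)=\Gamma/g_e$. Average (10) over $e$ with these weights. For heavy $e$ take $t=t_e$ and use (12). For other $e$ use $\log(1/u_t)\ge0$. With (13), we obtain

$$W+D^2\ge\tfrac12\sum_{e\text{ heavy}}k_e\big(\gamma_e^2+q_ey_e^2\big)-C\sqrt T.$$

Since $\gamma_e+y_e=\Delta_e$, the Cauchy–Schwarz inequality gives

$$\gamma_e^2+q_ey_e^2\ge\frac{q_e}{1+q_e}\Delta_e^2=8\Gamma.$$

Together with (11), this proves (9). ∎

### Proof of Proposition 3

We use a change of measure in the manner of Lai and Robbins (1985), but between games with the same α-rank.

Fix $x$ in the interior of $O_\star$, and run the given policy on data generated from $x$. Let $A$ be the event that $|S_a(T)|\le C\sqrt T$ and $S_a(T)^2\le Cn_a(T)\log(2T)$ for all $a$, with noise measured relative to $x$. For large $C$, Kolmogorov's maximal inequality and a sub-Gaussian union bound over the counts give $\Pr_x(A)\ge1/2$. On $A$, equations (3) and (4), with $x$ in place of $\theta$, give

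$$|\Lambda_T(\mu_T-x)|\le C\sqrt T,\qquad\|\mu_T-x\|_T^2\le C\log(2T).$$

For $e=\{a,b\}$, form $x^e$ by replacing $x_a$ and $x_b$ with their mean weighted by the final counts. If both counts vanish, use equal weights. Since $|x^e-x|\le C$, expanding the square gives

$$\|x^e-\mu_T\|_T^2\le\frac{n_an_b}{n_a+n_b}d_e(x)^2+C\sqrt T.$$

The point $x^e$ lies both in $O_\star$ and in the chamber obtained by reversing $e$. These have different α-ranks by Lemma 1. Hence, by Lemma 2, on $A$ we have

$$\log u_T\ge-\frac{n_an_b}{2(n_a+n_b)}d_e(x)^2-C\sqrt T\ge-\frac{N_e\,d_e(x)^2}8-C\sqrt T,\tag{14}$$

where $N_e=n_a+n_b$. Since $\sum_eN_e\le T$, some $e$ has $g_eN_e\le\Gamma_0T$. Taking $x=\theta$ proves part 3.

Now let the noise be Gaussian, and let $q$ be a probability vector on the comparisons. Obtain $x$ from $\theta$ by moving the two entries of each $e$ equally toward each other until $d_e(x)=\Delta_e/(1+q_e)$. On $A$, the log-likelihood ratio of the history under $x$ against $\theta$ is

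$$\sum_a\Big((x_a-\theta_a)S_a(T)+\tfrac12n_a(x_a-\theta_a)^2\Big)\le\sum_e\frac{N_eg_eq_e^2}{(1+q_e)^2}+C\sqrt T.$$

Averaging (14) with weights $q_e$ gives $\log u_T\ge-\sum_eN_eg_eq_e/(1+q_e)^2-C\sqrt T$. Combining the two bounds,

$$J^B_T=\mathbb E_\theta u_T\ge\mathbb E_x\Big[\mathbf 1_A\exp\Big(-\sum_eN_eg_e\frac{q_e}{1+q_e}-C\sqrt T\Big)\Big].$$

For $q_e=\Gamma/(g_e-\Gamma)$, the sum equals $\Gamma\sum_eN_e\le\Gamma T$, whatever the policy does. This proves part 1. If the counts are fixed, let $q$ be the point mass at a comparison with $g_eN_e\le\Gamma_0T$. This proves part 2. ∎

### Proof of Proposition 4

Let $z(t)=\min_ez_e(t)$. The open $\|\cdot\|_t$-ball of radius $z(t)$ around $\mu_t$ meets at most one chamber, so it misses $O_\star$ or $O'$. By (7), both $z(t)^2$ and $\|\mu_t-\theta\|_t^2$ are therefore at most $W+D^2$.

Apply Lemma 7, with $\delta=1/(200N)$, to the last query of each entry. For large $T$,

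$$n_a(T)\le1+\delta T+9.8\,\Delta_a^{-2}(W+D^2).$$

Summing over $a$ gives $W+D^2\ge2(0.99/9.8)\Gamma_1T$ for large $T$. Since $0.99/9.8>1/10$, Lemma 3 proves the upper bound.

For the lower bound, some entry $a$ has $n_a(T)\Delta_a^2\le2\Gamma_1T$. Choose $e=\{a,b\}$ with $\Delta_e=\Delta_a$. The entries $a$ and $b$ are consecutive in the true ordering of their group, so reversing $e$ alone gives a chamber. The proof of the first inequality in (14) then applies with $x=\theta$. It gives $\log u_T\ge-n_a\Delta_a^2/2-C\sqrt T$ on an event of probability at least $1/2$. ∎

### Lemmas on α-Ranks and Posteriors

The first assertion below is a form of the monotonicity of stationary probabilities in Chien et al. (2004).

**Lemma 1 (Reversing Comparisons).** *Consider chains without ties.*

1. *If one comparison is reversed in favor of $\sigma$, then either the α-rank is unchanged or the mass of $\sigma$ strictly increases.*
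2. *If the α-rank has full support, then reversing one or two comparisons changes it.*
3. *For each $e$, there are two chambers that differ only in $e$ and have different α-ranks.*

*Proof.* Let $\pi$ and $\pi'$ be stationary for the chains $Q$ and $Q'$ before and after the change. For one reversal on the edge $\{\sigma,\tau\}$,

$$Q'-Q=\eta(1-2\epsilon)(\mathbf e_\sigma+\mathbf e_\tau)(\mathbf e_\sigma-\mathbf e_\tau)^\top.$$

If $\pi'_\sigma=0$, then $\pi'_\tau=0$ because $Q'_{\tau\sigma}>0$. In that case $\pi'Q=\pi'$, so $\pi'=\pi$. The case $\pi'_\sigma>0=\pi_\sigma$ is immediate. Otherwise, let $h$ be the vector of expected hitting times of $\sigma$ under $Q$, with $h_\sigma=0$. The mean return time formula gives $(I-Q)h=\mathbf 1-\mathbf e_\sigma/\pi_\sigma$. Hence

$$1-\pi'_\sigma/\pi_\sigma=\pi'(Q'-Q)h=-\eta(1-2\epsilon)(\pi'_\sigma+\pi'_\tau)h_\tau<0.$$

For part 2, $\pi(Q'-Q)$ is a combination, with nonzero coefficients, of the vectors $\mathbf e_\sigma-\mathbf e_\tau$ of one or two distinct edges. It cannot vanish.

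For $\epsilon>0$, part 3 follows from part 2 by making the entries of $e$ consecutive in their group. For $\epsilon=0$, let the two strategies of $e$ beat all others. The α-rank is then the point mass at the winner of $e$. ∎

**Lemma 2 (Mass of a Chamber).** *For $t\le T$ and every chamber $O$,*

$$cT^{-N/2}e^{-(\operatorname{dist}_t(O)+1)^2/2}\le P(M\in O\mid H_t)\le e^{-\operatorname{dist}_t(O)^2/2}.$$

*If two chambers with different α-ranks are both within distance $\ell$ of $\mu_t$, then $u_t\ge cT^{-N/2}e^{-(\ell+1)^2/2}$.*

*Proof.* The upper bound follows by separating $O$ from $\mu_t$ with a hyperplane. For the lower bound, let $x$ be the nearest point of $O$. The cone $O$ contains $x+\{y\in O:|y|\le(T+L)^{-1/2}\}$. This set has volume at least $cT^{-N/2}$ and lies within distance $\operatorname{dist}_t(O)+1$ of $\mu_t$. Since $\det\Lambda_t\ge\det K^{-1}$, the bound follows. For the last claim, at least one of the two chambers has an α-rank different from a given posterior mode. ∎

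**Lemma 3 (From Runs to Regret).** *If $W+D^2\ge2x$ on every run, where $x\le CT$ is deterministic, then $J_T\le\exp(-x+C\sqrt T)$.*

*Proof.* Lemma 2 gives $J_T^F\le2^m\mathbb Ee^{-D^2/2}$. If $D>0$, every chamber containing $\mu_T$ has α-rank $r_{\rm GT}$. The transition matrix at $\mu_T$ is an average of the matrices of these chambers, as one sees by breaking ties in a uniformly random order. So $f(\mu_T)=r_{\rm GT}$, and the same bound holds for $J_T^M$.

By (4) and (6), $\sqrt W\le B+\sqrt{W^\circ}$, where

$$W^\circ=\sum_a\max_{0\le j\le k\le T}\Big(\frac{S_{a,j}^2}j+\frac{(S_{a,k}-S_{a,j})^2}{k-j}\Big).$$

A variable $Z$ with $\mathbb Ee^{yZ}\le e^{y^2/2}$ for all $y$ satisfies $\mathbb Ee^{(1-s)Z^2/2}\le s^{-1/2}$ for $0<s<1$, by integrating over a Gaussian $y$. Bounding each maximum by a sum and using independence,

$$\mathbb Ee^{(1-s)W^\circ/2}\le\big((T+1)^2/s\big)^N.$$

Take $s=1/(2\sqrt T)$ and $\lambda=(1-s)^2$. Then $\lambda W\le(1-s)W^\circ+B^2/s$, and so

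$$\mathbb Ee^{-D^2/2}\le\mathbb Ee^{-\lambda D^2/2}\le e^{-\lambda x}\,\mathbb Ee^{\lambda W/2}\le e^{-x+C\sqrt T}.\qquad∎$$

### Lemmas on the Greedy Choice

From now on, fix a posterior with at most $T$ queries and an arbitrary mean $\mu$. All probabilities refer to this posterior. With $G$ an independent standard normal, put

$$X=M-\mu,\qquad Y_a=X_a+G,\qquad I_a=\mathbb I(r;Y_a),\qquad V_a=\operatorname{Var}\big(\mathbb E[X_a\mid r]\big).$$

Call $a$ *greedy* if $I_a=I_{\max}:=\max_bI_b$. Let $\psi(x)=x(1+\log(1/x))$, with $\psi(0)=0$. Fano's inequality gives $\mathbb H(r)\le C\psi(u)$.

The next lemma is the known strong data processing inequality for Gaussian pairs (see Erkip and Cover 1998).

**Lemma 4 (Contraction by Noise).** *Let $Z$ be Gaussian with variance $v$, let $U$ take finitely many values, and let $G$ be a standard normal independent of $(U,Z)$. For $s>0$,*

$$\mathbb I(U;Z+sG)\le\frac v{v+s^2}\,\mathbb I(U;Z).$$

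*Proof.* We may assume $v>0$. Put $\lambda=v/(v+s^2)$. The conditional entropy power inequality, followed by convexity of the exponential, gives

$$e^{-2\mathbb I(U;Z+sG)}\ge\lambda e^{-2\mathbb I(U;Z)}+1-\lambda\ge e^{-2\lambda\mathbb I(U;Z)}.\qquad∎$$

We also use the inequality of Bobkov (1997). Let $\mathcal I=\varphi\circ\Phi^{-1}$. For smooth $g:\mathbb R^N\to[0,1]$, it implies

$$\mathcal I(\mathbb Eg(M))\le\mathbb E\,\mathcal I(g(M))+\mathbb E\,|\Sigma^{1/2}\nabla g(M)|.\tag{15}$$

Combining isoperimetry with monotonicity, as we do next, is familiar from the theory of influences (see Keller, Mossel and Sen 2012).

**Lemma 5 (Lower Bounds on Information Gain).**

1. *$V_a\le2(1+\Sigma_{aa})I_a$ for every $a$.*
2. *$I_{\max}\ge c\,\psi(u)/T$.*
3. *If $\epsilon>0$, then $I_{\max}\ge c\,p_e^2(1+z_e^2)\big/\big(u\,(1+\min_{b\in e}n_b)\big)$ for every $e$.*

*Proof.* A law with mean $y$ has relative entropy at least $y^2/(2s)$ from $\mathcal N(0,s)$. This follows from the variational formula with linear test functions. Apply it to the law of $Y_a$ given $r$, and average, to get part 1.

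Let $\phi_b(x)$ be the mass that $f(x)$ gives to the state to which $b$ belongs. Define

$$A_b=\frac{\partial}{\partial\mu_b}\mathbb E\phi_b(M)=\mathbb E\big[\phi_b(M)(\Lambda X)_b\big].$$

The variable $\phi_b(M)$ is a function of $r$ with values in $[0,1]$, so its variance is at most $u$. Conditioning on $r$ and using Cauchy–Schwarz and part 1,

$$A_b\le\sqrt u\sum_j|\Lambda_{bj}|\sqrt{V_j}\le C(1+n_b)\sqrt{uI_{\max}}.\tag{16}$$

For almost every value of the other coordinates, raising $x_b$ reverses comparisons one at a time, each in favor of the state of $b$. By Lemma 1, every resulting change of $f$ raises $\phi_b$ by at least a constant $\kappa>0$, since there are finitely many chambers.

Let $g$ be the indicator that $f$ equals a given posterior mode. Both $\phi_b+\kappa g$ and $\phi_b-\kappa g$ are then nondecreasing in $x_b$, outside a null set. After convolution with a smooth compactly supported probability density, the smoothed functions satisfy $\kappa|\partial_b\tilde g|\le\partial_b\tilde\phi_b$.

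Apply (15) to $\tilde g$, and use $|\Sigma^{1/2}\nabla\tilde g|\le\sum_b\Sigma_{bb}^{1/2}|\partial_b\tilde g|$. Integrate by parts and let the smoothing vanish. By dominated convergence, (5) and (16),

$$\kappa\,\mathcal I(u)\le\sum_b\Sigma_{bb}^{1/2}A_b\le C\sqrt{TuI_{\max}}.$$

We have $0<u\le1-2^{-m}$, and $\mathcal I(u)^2\ge cu\psi(u)$ on this range. Part 2 follows.

For part 3, write $e=\{b,j\}$ with $n_b\le n_j$. When $\epsilon>0$, every reversal changes $f$, so $\phi_b-\kappa\mathbf 1\{x_b>x_j\}$ is nondecreasing in $x_b$. Thus

$$A_b\ge\kappa\,\varphi(z_e)/\sqrt{v_e}\ge c\,p_e\sqrt{(1+z_e^2)(1+n_b)}.$$

Combine this with (16). ∎

**Lemma 6 (Greedy Choice, Single Population).** *There is a constant $C_0$ with the following property. If $a$ is greedy and $n_a\ge C_0\sqrt T$, then $a$ belongs to a comparison $e=\{a,b\}$, and*

$$z_e^2\le2\log(1/u)+C\log(2T),\qquad n_a\le n_b+C_0\sqrt T.$$

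*Proof.* Let $\mathcal G$ be generated by some of the differences $d_{e'}(M)$, and let $\bar X=\mathbb E[X\mid\mathcal G]$. Note that $\operatorname{Cov}(y^\top\Lambda X,d_{e'}(X))=d_{e'}(y)$. So if all the chosen differences vanish at $y$, then $y^\top\Lambda X$ is independent of $\mathcal G$. In that case $y^\top\Lambda\bar X=0$, and

$$\operatorname{Var}\Big(\sum_jy_jn_j\bar X_j\Big)=\operatorname{Var}\big(y^\top K^{-1}\bar X\big)\le C|y|^2.\tag{17}$$

*The chosen comparison is still uncertain.* Let $r'$ be the α-rank computed with the outcome of the comparison $e\ni a$ frozen at its more likely value. If $a$ is diagonal, put $r'=r$ and $p_e=0$. Since $P(r\ne r')\le p_e$, Fano's inequality bounds both $\mathbb H(r\mid r')$ and $\mathbb H(r'\mid r)$ by $C\psi(p_e)$.

Let $\mathcal G$ be generated by the differences that do not involve $a$, so that $r'$ is $\mathcal G$-measurable. Taking $y=\mathbf e_a$ in (17) gives $\operatorname{Var}\bar X_a\le C/n_a^2$. The variable $Y_a-\bar X_a$ is Gaussian, independent of $\mathcal G$, and has variance at least one. Lemma 4 therefore gives $\mathbb I(r';Y_a)\le C\,\mathbb H(r')/n_a^2$. With Lemma 5,

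$$\frac{c\,\psi(u)}T\le I_a\le\mathbb I(r';Y_a)+\mathbb H(r\mid r')\le\frac{C\psi(u)}{n_a^2}+C\psi(p_e).$$

For large $C_0$, this forces $\psi(p_e)\ge c\psi(u)/T$. In particular, $a$ is not diagonal. If $p_e\le u$, then

$$\psi(p_e)\le\psi(u)\psi(p_e/u)\le2\psi(u)\sqrt{p_e/u}.$$

So $p_e\ge cu/T^2$ in all cases. Since $p_e\le e^{-z_e^2/2}$, the first inequality follows.

*The two counts stay balanced.* Suppose $\beta=n_b/n_a<1$. Now let $\mathcal G$ be generated by all the differences, so that $r$ is $\mathcal G$-measurable. Taking $y=\mathbf e_a+\mathbf e_b$ in (17) shows that $Z=\bar X_a+\beta\bar X_b$ has variance at most $C/n_a^2$.

The difference $X_a-X_b$ is $\mathcal G$-measurable. Hence $Y_a-\bar X_a$ and $Y_b-\bar X_b$ have the same variance $s^2\ge1$, and each is independent of $\mathcal G$. Put $\omega^2=s^2(1-\beta^2)/2\ge(1-\beta)/2$. With new independent standard normals $G_1,G_2$, define

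$$\tilde Y=-\beta Y_b+Z+\omega G_1.$$

Given $\mathcal G$, both $\tilde Y+\omega G_2$ and $Y_a$ have law $\mathcal N(\bar X_a,s^2)$. Since $\operatorname{Var}Y_a\le C$, Lemma 4 gives

$$I_a\le(1-c\omega^2)\,\mathbb I(r;\tilde Y).$$

Given $Y_b$, the variable $Z$ is Gaussian with variance at most $C/n_a^2$. Applying Lemma 4 conditionally, and using that $a$ is greedy,

$$\mathbb I(r;\tilde Y)\le I_b+\mathbb I(r;Z+\omega G_1\mid Y_b)\le I_a+\frac{C\psi(u)}{n_a^2\omega^2}.$$

The last two displays yield $I_a\le C\psi(u)/(n_a^2\omega^4)\le C\psi(u)/(n_a-n_b)^2$. By part 2 of Lemma 5, $n_a-n_b\le C\sqrt T$. This constant does not depend on $C_0$, so we can take $C_0$ to exceed it. ∎

**Lemma 7 (Greedy Choice, Multiple Populations).** *Let $z=\min_ez_e$, and let $\|\cdot\|$ be the norm defined by $\Lambda$. For every $\delta>0$ and all sufficiently large $T$, uniformly over posteriors, a greedy entry $a$ with $n_a\ge\delta T$ satisfies*

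$$n_a\Delta_a^2\le2.45\,\big(z+\|\mu-\theta\|\big)^2.$$

*Proof.* Suppose there is a sequence of counterexamples with $T\to\infty$. Put $p=\Phi(-z)$. Pass to a subsequence along which $a$ and a chamber $O\ni\mu$ are fixed, $n/T\to w$, and $p_e/p\to\lambda_e$. We may also assume that all $P(r=\rho)$ converge, and that $z$ is bounded or tends to infinity. Note that $w_a>0$.

Call $e$ *active* if $\lambda_e>0$. Let $F_e$ be the event that $M$ orders $e$ differently from $O$. Then $P(F_e)=p_e$ and $u\le P(r\ne f(O))\le mp$. Put

$$\chi_{be}=\operatorname{Cov}(X_b,d_e(X))^2/v_e\le\Sigma_{bb}.$$

*Step 1: active comparisons have linear counts.* If $z$ is bounded, then $I_a\le\Sigma_{aa}/2=O(1/T)$.

Suppose instead that $z\to\infty$. Mutual information is at most the average relative entropy from any reference law. As the reference, take the law of $Y_a$ given $r=f(O)$. Let $X'$ be an independent draw of $X$ given $r=f(O)$. Convexity of relative entropy gives

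$$2I_a\le\mathbb E\big[(X_a-X_a')^2;\ r\ne f(O)\big].$$

Here $\mathbb EX_a'^2=O(1/T)$. Regressing $X_a$ on $d_e(X)$ gives

$$\mathbb E[X_a^2;F_e]\le\Sigma_{aa}p_e+(1+o(1))\chi_{ae}z_e^2p_e.$$

Since $z_e^2\sim2\log(1/p_e)$, we have $z_e^2p_e/(z^2p)\to\lambda_e$. The triangle inequality in $L^2$ and a union bound now give

$$2I_a\le pz^2\Big(\sum_e\lambda_e\chi_{ae}+o(1/T)\Big).\tag{18}$$

In both cases, $I_a=O(p(1+z^2)/T)$. On the other hand, part 3 of Lemma 5 gives

$$I_a\ge c\,(p_e/p)^2\,\frac{p(1+z^2)}{1+\min_{b\in e}n_b}\qquad\text{for every }e.$$

Consequently $I_a\asymp p(1+z^2)/T$, and $w_b>0$ for both entries $b$ of every active comparison.

The identity $\Sigma\operatorname{diag}(n)=I-\Sigma K^{-1}$ shows that the rows and columns of $\Sigma$ with $w_b>0$ are $O(1/T)$. Using it again gives $T\Sigma_{bj}\to\mathbf 1\{b=j\}/w_b$ whenever $w_b,w_j>0$. Thus, for active $e$ and $w_b>0$,

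$$Tv_e\to\nu_e:=\sum_{j\in e}\frac1{w_j},\qquad T\chi_{be}\to\frac{\mathbf 1\{b\in e\}}{w_b^2\nu_e}.\tag{19}$$

*Step 2: the case $z\to\infty$.* Every active comparison has $z_e\sim z$. Two distinct active differences have a limiting correlation of absolute value less than one. Adding the two standardized differences, with suitable signs, gives $P(F_e\cap F_{e'})\le\Phi(-(1+c')z)=o(p)$ for some $c'>0$. Inactive comparisons have $p_e=o(p)$. So the event $F$ that at least two comparisons are reversed has probability $o(p)$.

Let $e$ be active, and let $\rho_e$ be the α-rank obtained from $O$ by reversing $e$ alone. By part 2 of Lemma 1, the events $\{r=\rho_e\}$ and $F_e$ agree outside $F$. For $b\in e$, truncating $|X_b|$ at $2z\sqrt{\Sigma_{bb}}$ gives $\mathbb E[|X_b|;F]=o(pz/\sqrt T)$. Also $|\mathbb E[X_b;F_e]|=\sqrt{\chi_{be}}\,\varphi(z_e)$. Hence

$$V_b\ge\frac{\mathbb E[X_b;r=\rho_e]^2}{P(r=\rho_e)}=(1+o(1))\,\lambda_e\chi_{be}\,pz^2.$$

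Combine this with part 1 of Lemma 5, the inequality $I_b\le I_a$, and (18)–(19):

$$\frac{\lambda_e}{w_b^2\nu_e}\le\frac1{w_a^2}\sum_{\substack{e'\ni a\\ e'\text{ active}}}\frac{\lambda_{e'}}{\nu_{e'}}.\tag{20}$$

Some comparison is active, so the sum in (20) is nonempty. It has at most two terms. Otherwise there would be active comparisons $\{a,b\}$ and $\{a,j\}$ with $\mu_b$ between $\mu_a$ and $\mu_j$. As $\{b,j\}$ is also a comparison, we would have

$$z_{aj}\sqrt{v_{aj}}\ge z\big(\sqrt{v_{ab}}+\sqrt{v_{bj}}\big).$$

Squaring and passing to the limit gives $1/w_a+1/w_j\ge1/w_a+2/w_b+1/w_j$, which is false.

Apply (20) to the comparison $e=\{a,b\}$ with the largest term in the sum. It gives $w_a\le\sqrt2\,w_b$, so $n_av_e\le1+\sqrt2+o(1)$. Since $\Delta_a\le\Delta_e\le\sqrt{v_e}\,(z_e+\|\mu-\theta\|)$ and $1+\sqrt2<2.45$, we have a contradiction.

*Step 3: the case of bounded $z$.* We first show that

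$$I_a\le V_a/2+O(T^{-2}).\tag{21}$$

Let $\bar x=\mathbb E[X_a\mid r]$. Using $\mathcal N(0,1)$ as the reference law,

$$I_a\le V_a/2+\mathbb E\,\mathrm{KL}\big(P_{Y_a\mid r}\,\|\,\mathcal N(\bar x,1)\big).$$

Bound the relative entropy by the chi-squared divergence. The last term is then at most $\mathbb Ee^{ZZ'}-1$, where $Z$ and $Z'$ are conditionally independent copies of $X_a-\bar x$ given $r$. We have $\mathbb EZZ'=0$ and

$$\mathbb E|ZZ'|^k\le4^k\,\mathbb EX_a^{2k}\le k!\,(8\Sigma_{aa})^k.$$

Expanding the exponential proves (21). Since $I_a\asymp1/T$, part 1 of Lemma 5 now gives $V_a\asymp1/T$, and $V_b\le(1+o(1))V_a$ whenever $w_b>0$.

Let $\mathcal C$ be the component of $a$ in the graph of active comparisons, and put $U=T^{-1/2}\mathbf 1_{\mathcal C}^\top\Lambda X$. This is a centered Gaussian variable of bounded variance, independent of the active differences. Outside an event of probability $o(1)$, those differences determine $r$. Hence $\mathbb E[U;r=\rho]\to0$ for every $\rho$.

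It follows that $\mathbb E[U;r=\rho]^2/P(r=\rho)\to0$. This is clear if the denominator has a positive limit. Otherwise the ratio is at most $\mathbb E[U^2;r=\rho]$, which tends to zero. Thus $\mathbb E[U\mid r]\to0$ in $L^2$.

Up to $o(1)$ in $L^2$, the variable $U$ equals $T^{-1/2}\sum_{b\in\mathcal C}n_bX_b$. Therefore

$$n_a\sqrt{V_a}\le\sum_{b\in\mathcal C\setminus\{a\}}n_b\sqrt{V_b}+o(\sqrt T),\qquad\text{and so}\qquad w_a\le\sum_{b\in\mathcal C\setminus\{a\}}w_b.$$

Active comparisons have bounded $z_e$ and $v_e=O(1/T)$, so $\mu_b-\mu_a\to0$ for $b\in\mathcal C$. The set $\mathcal C$ lies in one group, so $|\theta_b-\theta_a|\ge\Delta_a$ for $b\in\mathcal C\setminus\{a\}$. With $y=|\mu_a-\theta_a|$, we conclude that

$$\|\mu-\theta\|^2\ge n_ay^2+(1-o(1))\,n_a\big(\Delta_a-y-o(1)\big)_+^2\ge\big(\tfrac12-o(1)\big)\,n_a\Delta_a^2.$$

Since $2<2.45$, this is again a contradiction. ∎
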